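\documentclass{llncs}
\usepackage{amsmath,amssymb,mathrsfs}

\title{On the Construction of $k$-Children Spanning Trees in Logarithmic Parallel Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A \emph{network constructor} is a protocol by which $n$ anonymous agents, meeting in pairs, build a network among themselves. The main theorem of Connor, Michail and Spirakis states that, given a unique leader and a scheduler that is uniform over all pairs, their $k$-Slot protocol constructs the spanning trees with at most $k\geq 2$ children per node in $O(\log n)$ parallel time with high probability. We give a short, self-contained proof. The ratio of the number of agents outside the tree to the number inside it shrinks in expectation by a factor of $1-1/n$ or better at every interaction, and Markov's inequality does the rest. For all $n,k\geq2$ and $c>0$, this shows that $\lceil (c+2)n\ln n\rceil$ interactions suffice with probability at least $1-n^{-c}$.
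\end{abstract}

\noindent\textbf{Keywords:} population protocol, network constructor, spanning tree, potential function, multiplicative drift

\section{Introduction}

\emph{Population protocols}, due to Angluin \emph{et al.}~\cite{AADFP06}, describe systems of weak agents whose meetings are decided by their environment. In the \emph{network constructors} of Michail and Spirakis~\cite{MS16}, two agents that meet may also switch the link between them on or off, and the aim is for the links to settle into a network of a prescribed kind.

Connor \emph{et al.}~\cite{CMS20} asked which networks can be built in polylogarithmic parallel time. Their main theorem (Theorem~2) is that, with a leader, $O(\log n)$ time suffices with high probability for spanning trees with at most $k\geq2$ children per node.\footnote{All numbering and comments refer to the arXiv version of July 2020. We have not consulted the text of the journal version.} They treat $k=2$ by a comparison with balls thrown into bins, and larger $k$ by a comparison with $k=2$. The first comparison rests on their Lemma~2, which bounds the probability of progress from below by $2|U|/n$, where $U$ is the set of nodes outside the tree. That bound does not hold as stated: in the first step $|U|=n-1$, while the probability is $2/n$. Their Appendix~D separately bounds the expected time, by a harmonic sum for an auxiliary process that moves leaves around. It contains an observation that we reuse and prove directly, namely that more than half of the nodes of the tree can still accept a child.

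A closely related line of work concerns \emph{epidemics}, which Angluin \emph{et al.}~\cite{AAE08a} showed to finish in $O(\log n)$ parallel time with high probability. Given the observation above, one can obtain the theorem by coupling the tree with an epidemic. This moves the work into the tail bound for epidemics, whose usual proofs take one of two routes. One writes the time as a sum of independent geometric variables, estimates its mean and applies a concentration inequality, as in Berenbrink \emph{et al.}~\cite[Appendix~A.2]{BBHK21}. The other treats the early growth and the collection of the last agents as separate phases. Short estimates for two such phases, the first through a Yule process, are given by G\k{a}sieniec \emph{et al.}~\cite[Lemma~2.3]{GGS26}.

\subsection{Our Approach}

We follow one quantity from the first interaction to the last: the ratio $(n-s)/s$, where $s$ is the size of the tree. Attaching a node lowers it by $\frac{n}{s(s+1)}$, and a node is attached with probability at least $\frac{(s+1)(n-s)}{n(n-1)}$. The product of these two numbers is the ratio itself divided by $n-1$, so its expectation decays geometrically. The proof needs no phases, coupling, auxiliary process or harmonic sum, and its only probabilistic inequality is Markov's. It covers all $k\geq2$ at once, including $k$ that grows with $n$.

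Passing from geometric decay to a tail bound is the standard \emph{multiplicative drift} argument of Doerr \emph{et al.}~\cite{DJW12} and Doerr and Goldberg~\cite{DG13}, which we write out in full. The ratio is the classical substitution $y=(1-x)/x$ that turns the logistic equation $x'=x(1-x)$ into $y'=-y$, and reciprocal potentials were used for population protocols in~\cite{AAE08b}. Our contribution is to notice that this ratio cancels exactly against the count of nodes that can accept a child, which reduces the time analysis to one calculation.

Section~2 fixes the model and the problem. Section~3 contains the protocol and the whole proof. Section~4 comments on its scope.

\section{Preliminaries and Definitions}

\subsection{The model}

We use the model of~\cite{MS16,CMS20}. There are $n\geq2$ nodes. A \emph{configuration} gives each node a state from a finite set $Q$, and marks each pair of nodes as an \emph{inactive} (0) or \emph{active} (1) edge. No edge is active at the start. In each \emph{step}, a scheduler picks a pair of nodes. A rule $(a,b,e)\to(a',b',e')$ applies if their states are $a$ and $b$, in either order, and their edge is marked $e$. These three values are then replaced by $a'$, $b'$ and $e'$, and the step is \emph{effective}. If no rule applies, nothing changes.

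The resulting sequence of configurations $C_0,C_1,\ldots$ is an \emph{execution}. It is \emph{fair} if the set of configurations that occur infinitely often is closed under taking one step. In this paper every state is an output state, so the \emph{output} of a configuration is its graph of active edges. An execution \emph{stabilises} to $G$ if its output is, from some step on, a fixed graph isomorphic to $G$. The first such step is the \emph{running time} $X$, and $X/n$ is the \emph{parallel time}.

\begin{definition}
\normalfont A protocol \emph{stably constructs} a class of graphs $\mathscr G$ if every fair execution stabilises to a member of $\mathscr G$, and each $G\in\mathscr G$ is obtained in this way from some fair execution on $|V(G)|$ nodes.
\end{definition}

Time is measured under the \emph{uniform random scheduler}, whose choices are independent and uniform over all $\binom n2$ pairs. Parallel time $O(\log n)$ \emph{with high probability} (w.h.p.) means that for each $c>0$ there is a constant $K$ such that $\Pr[X/n>K\ln n]\leq n^{-c}$ for all $n\geq2$.

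\subsection{Problem definition}

\emph{$k$-Children Spanning Tree.} Let $\mathscr T_k$ be the class of rooted trees in which no node has more than $k$ children. The task is to stably construct $\mathscr T_k$ when one node, the \emph{leader}, starts in a distinguished state. (The one-node tree requires no steps.)

\section{Logarithmic Time for $k$-Children Spanning Tree}

Fix $k\geq2$. We recall the protocol of~\cite{CMS20}, check that it is correct, and then bound its running time.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textbf{The $k$-Slot protocol}\\[3pt]
States: $F,\ L_0,\ldots,L_k,\ O_0,\ldots,O_k$.\\
The leader starts in $L_0$ and every other node starts in $F$.\\
Rules, for $0\leq j<k$:
\begin{align*}
(L_j,F,0)&\to(L_{j+1},O_0,1),\\
(O_j,F,0)&\to(O_{j+1},O_0,1).
\end{align*}
\end{minipage}}
\end{center}

Call a node \emph{free} if its state is $F$, and \emph{available} if its state is $L_j$ or $O_j$ with $j<k$. We write $s$ for the number of nodes that are not free.

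\begin{lemma}\label{lem:tree}
In every reachable configuration, the active edges form a tree on the $s$ non-free nodes, rooted at the leader, and the subscript of each node's state is its number of children. At least $(s+1)/2$ nodes are available.
\end{lemma}

\begin{proof}
The first claim holds at the start. An effective step preserves it, because it attaches a free node as a leaf with subscript $0$ and adds one to the subscript of its parent.

The tree has $s-1$ children in all, and each of its unavailable nodes has $k\geq2$ of them. Hence at most $(s-1)/2$ of its $s$ nodes are unavailable.
\qed
\end{proof}

In particular, free nodes have no active edges. A step is therefore effective exactly when it pairs an available node with a free one, and it then increases $s$ by one.

\begin{lemma}\label{lem:correct}
The $k$-Slot protocol stably constructs $\mathscr T_k$. The running time of a fair execution is the first step at which $s=n$.
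\end{lemma}

\begin{proof}
At most $n-1$ steps are effective, so every execution eventually stays in one configuration. If $s<n$ there, then Lemma~\ref{lem:tree} shows that an effective step is possible, and the execution is not fair. Thus a fair execution reaches $s=n$. The step that achieves this is the last to change the output, which by Lemma~\ref{lem:tree} is then a spanning tree in $\mathscr T_k$.

Conversely, given $G\in\mathscr T_k$, identify its vertices with the nodes so that the root is the leader, and schedule its edges in breadth-first order. Each of these steps pairs an available parent with a free child, so together they build $G$. After that no step is effective, so every continuation is fair.
\qed
\end{proof}

From now on the scheduler is uniformly random. Its execution is fair with probability $1$, since each step with $s<n$ is effective with probability at least $1/\binom n2$. Let $s_t$ be the value of $s$ in $C_t$, and put
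\[
\Phi_t=\frac{n-s_t}{s_t}=\frac{n}{s_t}-1 .
\]

\begin{lemma}\label{lem:drift}
For every $t\geq0$, we have $\mathrm E[\Phi_{t+1}]\leq(1-1/n)\,\mathrm E[\Phi_t]$.
\end{lemma}

\begin{proof}
Condition on $C_t$ and let $s=s_t$. By Lemma~\ref{lem:tree}, at least $(s+1)(n-s)/2$ of the $n(n-1)/2$ pairs give an effective step. Such a step lowers $\Phi$ by $\frac ns-\frac n{s+1}=\frac n{s(s+1)}$, and any other step leaves it unchanged. Therefore
\[
\mathrm E[\Phi_t-\Phi_{t+1}\mid C_t]\;\geq\;\frac{(s+1)(n-s)}{n(n-1)}\cdot\frac{n}{s(s+1)}\;=\;\frac{\Phi_t}{n-1}\;\geq\;\frac{\Phi_t}{n}.
\]
This includes the case $s=n$, where all sides are zero. Now take expectations.
\qed
\end{proof}

\begin{theorem}
Let $n,k\geq2$. Started with a unique leader, the $k$-Slot protocol stably constructs $\mathscr T_k$. Under the uniform random scheduler, for every $c>0$,
\[
\Pr\big[X>\lceil(c+2)\,n\ln n\rceil\big]\leq n^{-c}.
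\]
In particular, the parallel time is $O(\log n)$ w.h.p., uniformly in $k$.
\end{theorem}

\begin{proof}
Correctness is Lemma~\ref{lem:correct}. If $X>t$, then some node of $C_t$ is free, and so $\Phi_t\geq1/n$. Markov's inequality, Lemma~\ref{lem:drift} and $\Phi_0<n$ give
\begin{equation}\label{eq:tail}
\Pr[X>t]\;\leq\;n\,\mathrm E[\Phi_t]\;\leq\;n^2(1-1/n)^t\;\leq\;n^2e^{-t/n}.
\end{equation}
Take $t=\lceil(c+2)\,n\ln n\rceil$.
\qed
\end{proof}

The bound on the expected time in~\cite[Appendix~D]{CMS20} also follows, now for every $k\geq2$.

\begin{corollary}
Under the same assumptions, the expected parallel time is at most $2\ln n+2$.
\end{corollary}

\begin{proof}
Let $t_0=\lceil2n\ln n\rceil$. By~\eqref{eq:tail}, $\Pr[X>t_0+j]\leq(1-1/n)^j$ for all $j\geq0$. Hence $\mathrm E[X]=\sum_{t\geq0}\Pr[X>t]\leq t_0+n\leq n(2\ln n+2)$.
\qed
\end{proof}

\section{Conclusions}

The time analysis uses the shape of the tree only through the count of available nodes in Lemma~\ref{lem:tree}. That count is also where $k\geq2$ enters, and this condition cannot be dropped. For $k=1$ the tree is a path with a single available node, so the last attachment alone takes expected parallel time $(n-1)/2$.

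We have not addressed the results of~\cite{CMS20} on regular and $(l,k)$-regular networks. In their Cross-edges Tree protocol, slots are also used up by edges between nodes already in the tree, so the count in Lemma~\ref{lem:tree} no longer applies. It would be interesting to know whether a potential that also tracks degrees gives an equally short analysis of that protocol.

\begin{thebibliography}{9}

\bibitem{AADFP06}
D.~Angluin, J.~Aspnes, Z.~Diamadi, M.~J. Fischer, and R.~Peralta.
Computation in networks of passively mobile finite-state sensors.
\emph{Distributed Computing}, 18(4):235--253, 2006.

\bibitem{AAE08a}
D.~Angluin, J.~Aspnes, and D.~Eisenstat.
Fast computation by population protocols with a leader.
\emph{Distributed Computing}, 21(3):183--199, 2008.

\bibitem{AAE08b}
D.~Angluin, J.~Aspnes, and D.~Eisenstat.
A simple population protocol for fast robust approximate majority.
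\emph{Distributed Computing}, 21(2):87--102, 2008.

\bibitem{BBHK21}
P.~Berenbrink, F.~Biermeier, C.~Hahn, and D.~Kaaser.
Loosely-stabilizing phase clocks and the adaptive majority problem.
arXiv:2106.13002, 2021.

\bibitem{CMS20}
M.~Connor, O.~Michail, and P.~G. Spirakis.
On the distributed construction of stable networks in polylogarithmic parallel time.
arXiv:2007.00625, 2020. Journal version: \emph{Information}, 12(6):254, 2021.

\bibitem{DG13}
B.~Doerr and L.~A. Goldberg.
Adaptive drift analysis.
\emph{Algorithmica}, 65(1):224--250, 2013.

\bibitem{DJW12}
B.~Doerr, D.~Johannsen, and C.~Winzen.
Multiplicative drift analysis.
\emph{Algorithmica}, 64(4):673--697, 2012.

\bibitem{GGS26}
L.~G\k{a}sieniec, T.~Grodzicki, and G.~Stachowiak.
Compact buffers for population protocols: Phase clocks, ranking, leader election, and more.
arXiv:2612.19843, 2026.

\bibitem{MS16}
O.~Michail and P.~G. Spirakis.
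Simple and efficient local codes for distributed stable network construction.
\emph{Distributed Computing}, 29(3):207--237, 2016.

\end{thebibliography}

\end{document}
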